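\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{A Data-Rate Theorem for Subspace Levenberg--Marquardt Steps with Inexact Jacobian Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subspace Levenberg--Marquardt (LM) methods save Jacobian products by measuring their iterates and adapting to them. In exact arithmetic this is cheap, since conjugate gradients needs only a few inner products per step. We characterize how much measurement is needed when the products are inexact. We consider all methods built from Jacobian products and linear combinations, under worst-case normwise errors, with free precomputation on the Jacobian. For every Jacobian of full column rank, every budget of products, and at least polylogarithmic precision, the least number of feedback bits lies between two values of one explicit polynomial extremal problem. The two bounds have the same number of products and the same leading constant, one. They differ by a polynomial factor in the tolerance and a logarithmic factor in the word length. The upper bound is attained by Richardson iteration with one-bit corrections along singular vectors. For squared singular values $j^{-\alpha}$ with $0<\alpha\le2$, condition number of order $\kappa$, and small tolerance $\eps$, the optimal number of products with $k$ bits per product is of order $\sqrt{\kappa/k^\alpha}\log(1/\eps)$, for $k$ between the word length and $(\kappa/16)^{1/\alpha}$. When $\alpha>1/2$ and $k\le\kappa^{1/(\alpha+2)}$, randomized curvature probes attain this trade-off up to logarithmic factors without knowing any singular vector.
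\end{abstract}

\section{Introduction}

Each iteration of the Levenberg--Marquardt (LM) method \cite{Lev,Mar} solves a damped linear least-squares problem. In large problems the Jacobian is accessed through products with vectors, and its singular values often decay. Subspace methods exploit this decay by computing the step from a small number of directions \cite{Lin}. The hybrid subspace method (HSLM) of Hoang and Lewis \cite{HL} combines Krylov vectors, earlier steps and randomized curvature probes, and enlarges the subspace according to an adequacy monitor. Its authors observe that the monitor does not tell whether enough curvature has been captured. This raises a basic question: how much of the curvature must a method keep track of in order to converge at a given speed?

In exact arithmetic very little is needed. Conjugate gradients (CG) neutralizes $k$ large eigenvalues in $k$ additional steps, with a few inner products per step \cite{AL}. Lower bounds show that the resulting product counts are optimal or nearly optimal on several classes of spectra \cite{DEM,Shamir,Liu}. With rounding errors, CG is instead bounded through polynomials that are small on short intervals around the eigenvalues \cite{Greenbaum}. Musco, Musco and Sidford \cite{MMS} proved that such polynomials can require a much higher degree, and stressed that this is not a lower bound on algorithms. Selective orthogonalization \cite{PS} and randomized low-rank preconditioning \cite{FTU} recover speed at the price of more inner products. Carefully ordered step sizes are stable for spectra with a few clusters \cite{BSLS}.

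These works analyze particular methods, count products in exact arithmetic, or bound the power of one proof technique. To our knowledge, they leave open whether the additional inner products are necessary, and how many are needed for a given matrix. The cost of exploiting outlying singular values in finite precision is among the open directions discussed in \cite[Section 2.4]{Simons}.

In this work, we characterize the trade-off between products and feedback for every Jacobian of full column rank. The model allows any method built from inexact products and linear combinations, with any monitor and any precomputed vectors. A method in effect applies a residual polynomial, no factor of which can be counted as smaller than a floor set by the precision. It must then spend one bit for every factor of two by which this polynomial exceeds the tolerance, at every eigenvalue. At polylogarithmic precision this number of bits is both necessary and sufficient, up to stated changes in the floor and the tolerance (Theorem~\ref{thm:main}). For power-law spectra with exponent at most two we evaluate the trade-off and deduce the subspace dimension that a given speed requires (Section~\ref{sec:decay}). The principle of paying for expansion with bits comes from the data-rate theorems of control theory \cite{TM,NE}; see \cite{LKH} for related worst-case bounds on quantized gradient methods. In those theorems the plant is given. Here the method chooses its own recurrence, of unlimited length, while it runs.

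\section{Background and notation}

Let $J\in\R^{m\times n}$ be the Jacobian, $r$ the residual and $g=J^\top r$. The LM step solves
\[
As=-g,\qquad A=J^\top J+\mu I,\qquad 0\le\mu\le1 .
\]
We write $J\psi_i=\sigma_i\phi_i$ and $J^\top\phi_i=\sigma_i\psi_i$, with orthonormal singular vectors, and assume $1\ge\sigma_1\ge\dots\ge\sigma_n=:\gamma>0$. The eigenvalues of $A$ are $a_i=\sigma_i^2+\mu\in[\gamma^2,2]$. The $i$th \emph{mode} of a vector is its inner product with $\psi_i$ in parameter space, or with $\phi_i$ in data space. The two spaces are regarded as distinct even if $m=n$.

A residual is \emph{admissible} if $\|g\|\le1$ and $\|r\|\le1/\gamma$. The second condition follows from the first when $r$ lies in the range of $J$. Given $\eps\in(0,1)$, a step is \emph{accurate} if $e:=As+g$ satisfies $\|e\|\le\eps$.

\paragraph{Methods.} Fix an error level $u\in(0,1)$ and put $\ell=\log_2(1/u)$. A method starts from $r$ and a \emph{library} of vectors. The library may depend on $J$, $\mu$ and a random seed, but not on $r$. New vectors are formed by two kinds of instructions:
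\begin{itemize}
\item a linear combination $cv+c'v'$ of two vectors from the same space, with error at most $u(|c|\|v\|+|c'|\|v'\|)$; and
\item a product $Jw$ or $J^\top w$, issued with a positive bound $\nu\ge\|w\|$, with error at most $u\nu$.
\end{itemize}
Rounding $\|w\|$ up to a power of two to obtain $\nu$ gives the usual relative error model, up to a factor of two. The \emph{program} of a run is its finite list of instructions, including all operands and scalars and the choice of output. Instructions are selected by an arbitrary measurable rule, which may use $J$, the seed, and all computed vectors.

A method is \emph{correct} if, for every admissible $r$ and every way of choosing errors within these bounds, its output is accurate with probability at least $1/2$ over the seed. It uses \emph{$B$ bits of feedback} if, for each seed, it executes at most $2^B$ different programs as $r$ and the errors vary. Let $B_q^\star$ be the infimum of $B$ over correct methods with at most $2q$ products.

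A method whose decisions depend on the run only through $K$ scalars of $O(\ell)$ bits has $B=O(K\ell)$. So does a method with at most $K$ instructions, each described by $O(\ell)$ bits. The model thus covers CG, LSQR, and their reorthogonalized, deflated and recycled variants. With $\mu=0$, it also covers an entire run of HSLM on the linear residual $Jx+r$, started at zero. The adequacy monitor, reduced solve, damping update and line search are all part of the selection rule.

\paragraph{The extremal problem.} Let $\Theta=[1/a_1,1/a_n]$ and $\log^+=\max(\log,0)$. For step sizes $\theta\in\Theta^q$ and a floor $\delta\in(0,1)$, define
\begin{equation}\label{eq:excess}
P_{\theta,\delta}(x)=\prod_{t=1}^q\max\{|1-\theta_tx|,\delta\},
\qquad
\cE_q(\delta,\eps)=\min_{\theta\in\Theta^q}\ \sum_{i=1}^n\log_2^+\frac{P_{\theta,\delta}(a_i)}{\eps}.
\end{equation}
We call $\cE_q$ the \emph{spectral excess}. It is nondecreasing in $\delta$ and nonincreasing in $\eps$.

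\section{Selectively Corrected Richardson Algorithm}\label{sec:alg}

The algorithm that attains the spectral excess applies a minimizing polynomial one factor at a time. It corrects the modes on which this polynomial is too large, much as selective orthogonalization does \cite{PS}. Its library consists of zero and the vectors $\psi_i$, and everything except a sequence of signs is fixed in advance.

\subsection{Step sizes and their order}

Put $\eps'=\eps/(4\sqrt n)$ and let $\theta$ attain $\cE_q(\delta,\eps')$. Append zeros until the length is the least power of two $\bar q\ge q$. This does not change $P:=P_{\theta,\delta}$, and zero steps need no products. Sort the step sizes, number them from $0$ to $\bar q-1$, and list them in bit-reversed order. Denote this list by $\theta_1,\dots,\theta_{\bar q}$. Orderings of this kind go back to Lebedev and Finogenov \cite{LF}.

\subsection{One-bit monitor}

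If $|e_i|\le R$, the sign of $e_i$ suffices to halve this bound, by moving $s$ a distance $R/(2a_i)$ along $\pm\psi_i$. Mode $i$ receives $b_i$ evenly spaced corrections of this kind, where
\[
\tilde P_i=\max\{P(a_i),\eps'\},\qquad b_i=\lfloor\log_2(\tilde P_i/\eps')\rfloor .
\]
The growth of mode $i$ in step $t$ is bounded by
\[
f_{i,t}=\bigl(\tilde P_i/P(a_i)\bigr)^{1/\bar q}\max\{|1-\theta_ta_i|,\delta\},
\]
and $\prod_tf_{i,t}=\tilde P_i$. There are $M=\bar q+\sum_ib_i$ steps and corrections in total.

\subsection{Pseudocode}

\begin{enumerate}
\item Set $s=0$, $\lambda=1$, and $R_i=1$ for all $i$.
\item For $t=1,\dots,\bar q$:
\begin{enumerate}
\item \emph{Step.} Set $s\leftarrow s-\theta_t\bigl(J^\top(Js+r)+\mu s\bigr)$, $R_i\leftarrow f_{i,t}R_i$ for all $i$, and $\lambda\leftarrow(1+\frac1{2M})\lambda$.
\item \emph{Corrections.} For each $i$, repeat the following until mode $i$ has been corrected $\lfloor tb_i/\bar q\rfloor$ times in total. Read the sign $\varsigma\in\{\pm1\}$ of $e_i=a_i\psi_i^\top s+\sigma_i\phi_i^\top r$, and set
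\[
s\leftarrow s-\varsigma\frac{\lambda R_i}{2a_i}\psi_i,\qquad R_i\leftarrow R_i/2,\qquad\lambda\leftarrow\bigl(1+\tfrac1{2M}\bigr)\lambda .
\]
\end{enumerate}
\item Return $s$.
\end{enumerate}

\section{Complexity analysis}

We first prove that every correct method pays the spectral excess, and then that the algorithm above pays no more. The lower bound isolates one program that is executed with appreciable probability under random errors. Such a program cannot amplify errors by much, and this controls its residual polynomial near the eigenvalues.

\subsection{Lower Bound}

The first assumption only normalizes the error level. A method that is correct for some $u$ is also correct, with no more feedback, for every smaller $u$.

\begin{assumption}[Logarithmic precision]\label{ass:1}
$q\ge1$ and $u\le\eps\gamma^4/(128qn)$.
\end{assumption}

The floor in \eqref{eq:excess} corresponds to looking at a polynomial on a small circle.

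\begin{lemma}[Floors and circles]\label{lem:circle}
Let $\rho(x)=\prod_{t=1}^q(1-\theta_tx)$ with $\theta_t\in\mathbb C$. If $0<a\le2$ and $0<\delta\le1/2$, then $P_{\theta,\delta}(a)\le\max_{|x-a|=4\delta}|\rho(x)|$.
\end{lemma}
\begin{proof}
By Jensen's formula, the mean of $\ln|1-\theta_tx|$ on the circle is $\ln\max\{|1-\theta_ta|,4\delta|\theta_t|\}$. If $|1-\theta_ta|<\delta$, then $|\theta_t|\ge1/4$. The mean is therefore at least $\ln\max\{|1-\theta_ta|,\delta\}$. Sum over $t$.
\end{proof}

We now describe the random instance. Fix a set $\mathcal I$ of $N\ge1$ modes and a number $\tau\in[1,N]$. Put
\[
\beta=u/\sqrt N,\qquad \eps_\tau=\eps\sqrt{N/\tau}\ge\eps .
\]
Let $\zeta_{t,i}$, for $t\ge0$ and $i\in\mathcal I$, be independent and uniform on $[-1,1]$. Take
\[
r=\sum_{i\in\mathcal I}\frac{\zeta_{0,i}}{\sigma_i\sqrt N}\,\phi_i .
\]
Linear combinations are exact. The error of the $t$th product, issued with bound $\nu_t$, has modes $\beta\nu_t\zeta_{t,i}$ for $i\in\mathcal I$ and no other component. The residual is admissible and the errors are within their bounds.

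Fix a program with $T\le2q$ products, and execute it for every $\zeta$, whether or not its bounds $\nu_t$ are respected. Let $w_1,\dots,w_T$ be the arguments of the products. Put $w_{T+1}=s$ and $\nu_{T+1}=2/\gamma^2$, and regard $r$ as result number $0$, with $\nu_0=1$. There is a strictly lower triangular matrix $C$, indexed by $0,\dots,T+1$, such that
\[
w_t/\nu_t=\sum_{t'<t}C_{tt'}\,(\text{result number }t')/\nu_{t'}+(\text{a vector independent of }\zeta).
\]
Let $x_{t,i}$ be mode $i\in\mathcal I$ of $w_t/\nu_t$. Mode $i$ of the $t$th scaled result is $\sigma_ix_{t,i}+\beta\zeta_{t,i}$ for $1\le t\le T$. Solving this triangular system gives
\begin{equation}\label{eq:transfer}
x_{t,i}=G_{t0}(\sigma_i)\frac{\zeta_{0,i}}{\sigma_i\sqrt N}+\beta\sum_{0<t'<t}G_{tt'}(\sigma_i)\zeta_{t',i}+\text{const},
\qquad G(z):=C(I-zC)^{-1}.
\end{equation}
Every path from $r$ to $s$ passes through an odd number of products. Hence $f(z):=\nu_{T+1}G_{T+1,0}(z)$ is an odd polynomial of degree at most $2q-1$. The identity
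\begin{equation}\label{eq:rho}
\rho(z^2+\mu)=1+(z^2+\mu)f(z)/z
\end{equation}
therefore defines a polynomial $\rho$ of degree at most $q$, with $\rho(0)=1$. By \eqref{eq:transfer},
\begin{equation}\label{eq:res}
e_i=\rho(a_i)\zeta_{0,i}/\sqrt N+(\text{terms independent of }\zeta_{0,i}).
\end{equation}
We measure how often the program behaves well on mode $i$ by
\[
\pi_i=\E\Bigl[\exp(-\tau e_i^2/\eps^2)\,\mathbf 1\{|x_{t,i}|\le1\text{ for }1\le t\le T+1\}\Bigr]\in[0,1].
\]

The next lemma shows that amplification over consecutive time intervals is paid for multiplicatively. The intervals may be chosen differently for different modes.

\begin{lemma}[Cost of amplification]\label{lem:chain}
Suppose $\pi_i>0$. Then $|\rho(a_i)|\le\eps_\tau/\pi_i$, and every chain $0=t_0<t_1<\dots<t_j=T+1$ satisfies
\[
\prod_{l=1}^j|G_{t_lt_{l-1}}(\sigma_i)|\le\beta^{-j}/\pi_i .
\]
\end{lemma}
\begin{proof}
We may assume that the quantities to be bounded are nonzero. Drop the indicator and integrate over $\zeta_{0,i}$, using \eqref{eq:res}. This gives
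\[
\pi_i\le\frac{\sqrt N}{2|\rho(a_i)|}\int_\R\exp(-\tau y^2/\eps^2)\,dy\le\frac{\eps_\tau}{|\rho(a_i)|}.
\]
Next, let $E_l$ be the event $|x_{t_l,i}|\le1$. The events $E_1,\dots,E_{l-1}$ do not involve $\zeta_{t_{l-1},i}$. By \eqref{eq:transfer}, the coefficient of this variable in $x_{t_l,i}$ has modulus at least $\beta|G_{t_lt_{l-1}}(\sigma_i)|$. For $l=1$ this uses $1/(\sigma_i\sqrt N)\ge\beta$. Conditioning on all other variables gives
\[
\mathbb P(E_1\cap\dots\cap E_l)\le\frac{\mathbb P(E_1\cap\dots\cap E_{l-1})}{\beta|G_{t_lt_{l-1}}(\sigma_i)|}.
\]
Iterate, and use $\pi_i\le\mathbb P(E_1\cap\dots\cap E_j)$.
\end{proof}

These chain products are exactly the terms in the Taylor expansion of $G$ at $\sigma_i$. They consequently bound $\rho$ on a disc whose radius does not shrink with $\pi_i$. This is the main step of the proof.

\begin{lemma}[Residual polynomial near an eigenvalue]\label{lem:disc}
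Under Assumption~\ref{ass:1}, if $\pi_i>0$, then $|\rho(x)|\le4\eps_\tau/\pi_i$ for all complex $x$ with $|x-a_i|\le4u^3$.
\end{lemma}
\begin{proof}
Write $x=z^2+\mu$ with $\operatorname{Re}z\ge0$, and put $\eta=z-\sigma_i$. Then $|\eta|=|x-a_i|/|z+\sigma_i|\le4u^3/\gamma$, so $T|\eta|\le\beta$. We have
\[
G(z)=G(\sigma_i)\bigl(I-\eta G(\sigma_i)\bigr)^{-1}=\sum_{j\ge1}\eta^{j-1}G(\sigma_i)^j .
\]
The $(T+1,0)$ entry of $G(\sigma_i)^j$ is a sum over $\binom T{j-1}$ chains. Lemma~\ref{lem:chain} gives
\[
|f(z)-f(\sigma_i)|\le\frac{2}{\gamma^2\beta\pi_i}\Bigl[\bigl(1+|\eta|/\beta\bigr)^T-1\Bigr]
\le\frac{4T|\eta|}{\gamma^2\beta^2\pi_i}\le\frac{32qnu}{\gamma^3\pi_i}\le\frac{\gamma\eps}{4\pi_i}.
\]
Both $x/a_i$ and $z/\sigma_i$ lie within $4u^3/\gamma^2\le\eps/4$ of $1$. Their quotient $\chi=(x/a_i)/(z/\sigma_i)$ thus satisfies $|\chi-1|\le\eps$, and $|x/z|=|\chi|a_i/\sigma_i\le4/\gamma$. By \eqref{eq:rho},
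\[
\rho(x)=\chi\rho(a_i)+(1-\chi)+\frac xz\bigl(f(z)-f(\sigma_i)\bigr).
\]
The three terms have modulus at most $2\eps_\tau/\pi_i$, $\eps$ and $\eps/\pi_i$, respectively.
\end{proof}

It remains to select the program.

\begin{theorem}[Feedback lower bound]\label{thm:lower}
Under Assumption~\ref{ass:1}, suppose a correct method uses at most $2q$ products and $B$ bits. For every set $\mathcal I$ of $N$ modes and every $\tau\in[1,N]$, there is $\theta\in\Theta^q$ with
\[
\sum_{i\in\mathcal I}\log_2^+\frac{P_{\theta,u^3}(a_i)}{4\eps\sqrt{N/\tau}}\le B+1+\tau\log_2\mathrm e .
\]
\end{theorem}
\begin{proof}
By Fubini's theorem, some seed succeeds with probability at least $1/2$ over $\zeta$. For this seed there is one program that is executed, with accurate output, with probability at least $2^{-B-1}$. Fix this program.

On that event the actual run agrees with the execution described above. Moreover, $\|w_t\|\le\nu_t$ for $t\le T$, $\|e\|\le\eps$, and $\|s\|\le(1+\eps)/a_n\le\nu_{T+1}$. For a fixed program, different modes depend on disjoint sets of variables. Hence
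\[
2^{-B-1}\le \mathrm e^{\tau}\prod_{i\in\mathcal I}\pi_i .
\]
Write $\rho(x)=\prod_{t=1}^q(1-\theta_tx)$ with $\theta_t\in\mathbb C$, allowing zeros. Lemmas~\ref{lem:circle} and~\ref{lem:disc} give $P_{\theta,u^3}(a_i)\le4\eps_\tau/\pi_i$. Replace each $\theta_t$ by the nearest point of $\Theta$. Since $\Theta$ is convex and contains $1/a_i$, this does not increase $|1-\theta_ta_i|=a_i|1/a_i-\theta_t|$. The sum in the theorem is then at most $\sum_i\log_2(1/\pi_i)$, and the claim follows.
\end{proof}

\subsection{Matching Upper Bound}

For the converse, the word length must be larger by a factor of order $\log q$.

\begin{assumption}[Polylogarithmic precision]\label{ass:2}
$q\ge1$ and
\[
\delta_+:=u^{1/(17\log_2(2q))}\le\tfrac1{16}\min\{\gamma^2,\eps,1/n,1/q\}.
\]
\end{assumption}

This implies Assumption~\ref{ass:1}, because $u\le\delta_+^5$. We run the algorithm of Section~\ref{sec:alg} with $\delta=\delta_+$, and put $\Gamma=\delta^{-3\log_2(2q)}$. The following lemma is the standard discrepancy argument for the van der Corput sequence \cite{KN}.

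\begin{lemma}[Balanced partial products]\label{lem:order}
Under Assumption~\ref{ass:2}, for all $i$ and $t$,
\[
\Gamma^{-1}\tilde P_i^{\,t/\bar q}\le\prod_{l\le t}f_{i,l}\le\Gamma\,\tilde P_i^{\,t/\bar q}.
\]
\end{lemma}
\begin{proof}
On $[0,1/a_n]$, the function $\theta\mapsto\ln\max\{|1-\theta a_i|,\delta\}$ decreases from $0$ to $\ln\delta$ and then increases to at most $\ln(1/\delta)$. Its variation is at most $3\ln(1/\delta)$. The first $t$ positions split into at most $\log_2(2q)$ aligned dyadic blocks. Under bit reversal, a block of length $2^j$ takes one step size from each of $2^j$ equal consecutive groups of the sorted list. Compare each selected value with the mean over its group. The sum of $\ln f_{i,l}$ over the block then differs from $(2^j/\bar q)\ln\tilde P_i$ by at most the variation. Add over the blocks.
\end{proof}

We can now prove the main result.

\begin{theorem}[Data-rate theorem]\label{thm:main}
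Under Assumption~\ref{ass:2},
\[
\cE_q\bigl(u^3,\,4\sqrt n\,\eps\bigr)-3\ \le\ B_q^\star\ \le\ \cE_q\Bigl(\delta_+,\,\frac{\eps}{4\sqrt n}\Bigr).
\]
The lower bound needs only Assumption~\ref{ass:1}. The upper bound is attained by the deterministic algorithm of Section~\ref{sec:alg}.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower} with all modes and $\tau=1$. The algorithm uses at most $2q$ products, and its program is determined by $\sum_ib_i\le\cE_q(\delta,\eps')$ signs. We show that it is correct.

\emph{Size of the radii.} We have $\tilde P_i2^{-b_i}\in[\eps',2\eps')$. By Lemma~\ref{lem:order}, $R_i\in[\eps'/\Gamma,2\Gamma]$ at the end of every pass through the loop. Since $\eps'\ge\delta^2$ and $\tilde P_i\le\delta^{-q}$, we have $b_i\le3q\log_2(1/\delta)$. One pass therefore halves $R_i$ at most $1+3\log_2(1/\delta)$ times. At all times,
\begin{equation}\label{eq:radii}
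\delta^2/\Gamma\le R_i\le4\Gamma\delta^{-3},\qquad 1\le\lambda\le\sqrt{\mathrm e}.
\end{equation}
Also $M\le5qn/\delta\le\delta^{-3}/4$. Thus $\omega:=\delta^5/\Gamma$ satisfies $2\omega\le R_i/(2M)$ at all times.

\emph{Size of the errors.} We prove by induction that $|e_i|\le\lambda R_i$ for all $i$, where $e$ is the true residual of the stored $s$. This holds initially. While it holds, \eqref{eq:radii} gives $\|e\|\le\Gamma\delta^{-4}/2$. Hence $\|s\|$ and $\|r\|$ are at most $\nu/16$, where $\nu:=\Gamma\delta^{-5}$. Issue every product with this bound $\nu$.

The four instructions that form $J^\top(Js+r)+\mu s$ involve vectors of norm at most $\nu/4$ and commit a total error of at most $4u\nu$. Since $\theta_t\le\gamma^{-2}$ and $\|A\|\le2$, the errors of a step change $e$ by at most
\[
10u\nu/\gamma^2\le u\Gamma\delta^{-6}\le\omega .
\]
The last inequality is $u\le\delta^{11}\Gamma^{-2}$, which follows from the definition of $\delta_+$. The error of a correction changes $e$ by at most $2u\nu\le\omega$.

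\emph{Induction.} In terms of the values of $\lambda$ and $R_i$ before the operation, a step leaves $|e_i|\le\lambda f_{i,t}R_i+\omega$. A correction of mode $i$ leaves $|e_i|\le\lambda R_i/2+2\omega$, even if the sign is misread whenever $|e_i|\le\omega$. It changes the other modes by at most $\omega$. In each case the update of $\lambda$ absorbs the additive term. At termination, $|e_i|\le2\sqrt{\mathrm e}\,\eps'\le\eps/\sqrt n$ for all $i$, so the step is accurate.
\end{proof}

When the eigenvalues are separated, both bounds can be expressed through the single function $\cE_q(u,\eps)$. The loss is a factor of two in each resource and a constant number of words per product.

\begin{corollary}[Separated eigenvalues]
Suppose Assumption~\ref{ass:2} holds with $2q$ in place of $q$, and let $\delta_+$ be the corresponding floor. If $\eps\le1/(16n)$ and $a_i\ge(1+3\delta_+)a_{i+1}$ for all $i<n$, then
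\[
B^\star_{2q}\le2\,\cE_q(u,\eps)+2q\ell,\qquad
\cE_{2q}(u,\eps)\le2B^\star_q+4q\ell+6 .
\]
\end{corollary}
\begin{proof}
Using each step size twice shows $\cE_{2q}(\delta,x^2)\le2\cE_q(\delta,x)$. A step size satisfies $|1-\theta a_i|<\delta_+$ for at most one $i$. Hence $\cE_q(\delta,x)\le\cE_q(\delta',x)+q\log_2(\delta/\delta')$ for $\delta'\le\delta\le\delta_+$. By Theorem~\ref{thm:main},
\begin{align*}
B^\star_{2q}&\le\cE_{2q}(\delta_+,\eps^2)\le2\cE_q(u,\eps)+2q\ell,\\
\cE_{2q}(u,\eps)&\le2\cE_q(u,4\sqrt n\,\eps)\le2(B_q^\star+3+2q\ell).\qedhere
\end{align*}
\end{proof}

\section{Decaying Spectra and the Subspace Dimension}\label{sec:decay}

We now turn the extremal problem into explicit rates, using logarithmic potentials as is customary for Krylov methods \cite{DTT}. The relevant quantities are the gaps between the nondecreasing numbers $y_j=a_j^{-1/2}$.

\subsection{A Bound in Terms of Spectral Gaps}

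We need a measure with bounded density on which no single step makes much progress. Averaging arcsine laws over their endpoints provides one.

\begin{lemma}[Test measure]\label{lem:measure}
If $y_d\ge4y_k$, there is a probability measure $\mathsf m$ on $[y_k,y_d]$, with density at most $8/y_d$, such that
\[
\int\ln|1-\theta/y^2|\,d\mathsf m(y)\ge-6y_k/y_d\qquad\text{for all }\theta\in\R .
\]
\end{lemma}
\begin{proof}
Choose $b,c>0$ independently, with $b^2$ uniform on $[y_k^2,2y_k^2]$ and $c^2$ uniform on $[y_d^2/2,y_d^2]$. Given these, let $y^2$ have the arcsine law on $[b^2,c^2]$. The classical formula for its potential \cite{Ransford} gives
\[
\E\bigl[\ln|y^2-\theta|\bigm| b,c\bigr]\ge\ln\frac{c^2-b^2}4,\qquad \E\bigl[\ln y^2\bigm| b,c\bigr]=\ln\frac{(b+c)^2}4 .
\]
The difference is at least $\ln\frac{c-b}{c+b}\ge-6y_k/y_d$, because $b/c\le2y_k/y_d\le1/2$.

The density of $y$ is $\frac{2y}\pi\,\E(y^2-b^2)^{-1/2}\,\E(c^2-y^2)^{-1/2}$, where each integrand is zero when its base is not positive. The second expectation is at most $2\sqrt2/y_d$. The first is at most $2/y_k$ always, and at most $\sqrt2/y$ for $y\ge2y_k$, so it is at most $4/y$. The density is therefore at most $16\sqrt2/(\pi y_d)<8/y_d$.
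\end{proof}

Choosing one mode from each quantile interval of this measure gives a bound for every Jacobian.

\begin{theorem}[Products against feedback]\label{thm:gap}
Let Assumption~\ref{ass:1} hold and $\eps\le1/20$. Let $k<d\le n$ satisfy $y_d\ge4y_k$, and put $h=\max_{k\le j<d}(y_{j+1}-y_j)$. Every correct method with at most $2q$ products and $B$ bits satisfies
\[
q\,y_k+(B+q\ell)\,h\ \ge\ \frac{y_d\ln(1/\eps)}{1040}.
\]
\end{theorem}
\begin{proof}
If $h>y_d/8$, the claim follows from $\ell\ge\ln(1/\eps)$. Otherwise let $N=\lfloor y_d/(8h)\rfloor\ge y_d/(16h)$. Divide $[y_k,y_d)$ into $N$ half-open intervals of equal $\mathsf m$-measure. Each has length at least $h$ and so contains some $y_i$. Choose one such index per interval to form $\mathcal I$.

For $\theta\in\Theta$, the function $y\mapsto\ln\max\{|1-\theta/y^2|,u^3\}$ has at most two monotone pieces on $[y_k,y_d]$, and its modulus is at most $3\ell$. Its variation is at most $12\ell$. Comparing each selected value with the mean over its interval and using Lemma~\ref{lem:measure}, we obtain
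\[
\sum_{i\in\mathcal I}\ln P_{\theta,u^3}(a_i)\ge-q\,(6Ny_k/y_d+12\ell)\qquad\text{for all }\theta\in\Theta^q .
\]
By Theorem~\ref{thm:lower} with $\tau=N$, the left side is at most $N\ln(4\mathrm e\eps)+B+1$ for some $\theta$. Hence
\[
\frac15\ln\frac1\eps\le\ln\frac1{4\mathrm e\eps}\le\frac{6qy_k}{y_d}+\frac{13(B+q\ell)}N\le\frac{6qy_k+208(B+q\ell)h}{y_d}.\qedhere
\]
\end{proof}

\subsection{Power-Law Spectra}

For power laws the two sides meet along the whole trade-off curve. The bounds below agree up to an absolute constant when $\eps\le1/n$.

\begin{corollary}[Trade-off for power laws]\label{cor:power}
Let $\sigma_j^2=j^{-\alpha}$ with $0<\alpha\le2$, and put $\kappa=1/a_n$. Let $\eps\le1/20$, and let $k$ be an integer with $\ell\le k\le(\kappa/16)^{1/\alpha}$.
\begin{enumerate}
\item Under Assumption~\ref{ass:1}, a correct method with at most $2q$ products and $6kq$ bits has
$q\ge10^{-4}\sqrt{\kappa/k^\alpha}\,\ln(1/\eps)$.
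\item Under Assumption~\ref{ass:2}, such a method exists whenever
$q\ge\sqrt{2\kappa/k^\alpha}\,\ln(8\sqrt n/\eps)$.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) The derivative of $j\mapsto(j^{-\alpha}+\mu)^{-1/2}$ is at most $j^{\alpha/2-1}$. Apply Theorem~\ref{thm:gap} with $d=n$, $y_n=\sqrt\kappa$, $y_k\le k^{\alpha/2}$ and $h\le k^{\alpha/2-1}$. Its left side is at most $8qk^{\alpha/2}$.

(2) We have $16a_n\le a_k\le2k^{-\alpha}$. Let $\rho$ be the Chebyshev polynomial of degree $q$ for $[a_n,a_k]$, normalized by $\rho(0)=1$, and let $\theta$ list its reciprocal roots. Then
\[
|\rho(x)|\le2\mathrm e^{q(\mathcal G(x)-\mathcal G(0))},\qquad\cosh\mathcal G(x)=\frac{|x-a_n|+|x-a_k|}{a_k-a_n},\quad\mathcal G\ge0 .
\]
Put $v=\sqrt{a_n/(a_k-a_n)}$, so that $\mathcal G(0)=2\operatorname{arsinh}v$. Consider $|x-a_i|=4\delta_+\le a_n/4$. For $i\ge k$ we have $\mathcal G(x)\le2\operatorname{arsinh}(v/2)$, and hence
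\[
\mathcal G(0)-\mathcal G(x)\ge v/\sqrt{1+v^2}=\sqrt{a_n/a_k}.
\]
For $i<k$ we have $\mathrm e^{\mathcal G(x)}\le8a_i/a_k\le8(k/i)^\alpha$. By Lemma~\ref{lem:circle} and the choice of $q$, $P_{\theta,\delta_+}(a_i)$ is at most $\eps'$ for $i\ge k$, and at most $\eps'(8(k/i)^\alpha)^q$ for $i<k$. Therefore
\[
\cE_q(\delta_+,\eps')\le q\sum_{i\le k}\log_2\bigl(8(k/i)^\alpha\bigr)\le qk(3+2\log_2\mathrm e)\le6kq,
\]
and Theorem~\ref{thm:main} applies.
\end{proof}

Consider now any subspace method that performs on average $O(p)$ linear combinations per product, each described by $O(\ell)$ bits. An example is HSLM with subspace dimension $p$ and Gram--Schmidt orthogonalization. Part (1) applies with $k$ of order $p\ell$, as long as this $k$ lies in the stated range. The method therefore needs
\begin{equation}\label{eq:width}
\Omega\Bigl(\sqrt{\kappa/(p\ell)^\alpha}\,\log(1/\eps)\Bigr)\quad\text{products,}
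\end{equation}
whatever its monitor and its candidate directions. For $\alpha>1/2$ and $p\le\kappa^{1/(\alpha+2)}$, Appendix~\ref{app:probes} matches \eqref{eq:width} up to logarithmic factors with a library of Gaussian vectors.

Exact CG has $p=O(1)$ and needs only $O(\kappa^{1/(\alpha+2)}\log(\kappa/\eps))$ products \cite{AL}. For $\sigma_j=1/j$ this is about $\kappa^{1/4}$. By \eqref{eq:width}, every short recurrence that is correct with inexact products needs $\Omega(\kappa^{1/2}/\ell)$.

\section{Discussion}

We have characterized the feedback needed to compute an LM step from a given number of inexact products, for each Jacobian of full column rank. The answer depends on the whole spectrum through \eqref{eq:excess}. For the power laws of Section~\ref{sec:decay} it has a simple reading. A subspace of dimension $p$ can remove the effect of about $p\ell$ leading singular values and no more. For $1/2<\alpha\le2$, random curvature probes of the kind used in HSLM, applied as a preconditioner, come within logarithmic factors of this limit.

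The results have several limitations. The lower bound concerns methods that tolerate all errors of a given norm. It does not describe a particular rounding mode or the componentwise errors of a structured matrix. Entrywise nonlinear operations and external preconditioners are outside the model, and we count feedback rather than storage or running time. Nonlinear problems enter only through a single LM step or through linear residuals.

The general upper bound uses the singular vectors. With such knowledge, $O(n\log(n/\eps))$ bits always suffice, so the theory places no restriction on methods that read more than this. It remains open to characterize the trade-off for every spectrum when precomputation is charged, and to remove the factor $\log q$ between the word lengths in Theorem~\ref{thm:main}.

\appendix
\section{Attaining the Trade-off with Randomized Curvature Probes}\label{app:probes}

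The following method combines randomized low-rank preconditioning, as in \cite{FTU}, with Polyak's heavy-ball iteration \cite{Polyak}. The ingredients are standard; we verify that they work in the present model. Write $H=J^\top J$ and $d(\vartheta)=\sum_j\sigma_j^4/(\sigma_j^4+\vartheta^2)$.

\begin{proposition}
There is an absolute constant $C_0$ with the following property. Suppose $\gamma$, $a_n$, $\vartheta\in[a_n,1]$ and an integer $p\ge C_0(1+d(\vartheta))$ are given, and $u\le(\gamma\eps/(2np))^{C_0}$. Then a correct method whose library consists of zero and $p$ Gaussian vectors uses
\[
O\Bigl(p+\sqrt{\vartheta/a_n}\,\log\frac2{a_n\eps}\Bigr)
\]
products. It uses on average $O(p)$ linear combinations and $O(p)$ inner products of $O(\ell)$ bits per product.
\end{proposition}
\begin{proof}
The sample covariance $\hat\Sigma$ of $p$ independent $\mathcal N(0,\Sigma)$ vectors satisfies
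\[
\E\|\hat\Sigma-\Sigma\|\le C_1\bigl(\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/p}+\operatorname{tr}\Sigma/p\bigr)
\]
with an absolute constant $C_1$ \cite{KL}. Let $\Omega\in\R^{n\times p}$ have independent $\mathcal N(0,1/p)$ entries, and put $D=H(H^2+\vartheta^2I)^{-1/2}$. Take $\Sigma=D^2$, whose trace is $d(\vartheta)$. By Markov's inequality, with probability at least $1/2$,
\[
\|D\Omega\Omega^\top D-D^2\|\le1/4\qquad\text{and}\qquad\|\Omega\|_F^2\le4n .
\]
We work on this event. Outside it, the method may stop as soon as one of the norm bounds below fails.

Let $Y$ be the computed value of $H\Omega$. The bound on $u$ gives $\|YY^\top-H\Omega\Omega^\top H\|\le\vartheta^2/4$. Thus $Q=(YY^\top+\vartheta^2I)^{1/2}$ satisfies $\frac12(H^2+\vartheta^2I)\preceq Q^2\preceq\frac32(H^2+\vartheta^2I)$. Operator monotonicity of the square root gives
\[
\tfrac12(H+\vartheta I)\preceq Q\preceq2(H+\vartheta I).
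\]
Since $A\preceq H+\vartheta I\preceq(2\vartheta/a_n)A$, the spectrum of $Q^{-1}A$ lies in $[2/K,2]$, where $K=8\vartheta/a_n$. Moreover,
\[
Q^{-1}=\vartheta^{-1}I-Y\bigl[\vartheta W(\vartheta I+W)\bigr]^{-1}Y^\top,\qquad W=(Y^\top Y+\vartheta^2I)^{1/2}.
\]
After $Y^\top Y$ is formed, applying $Q^{-1}$ takes $p$ inner products and $O(p)$ linear combinations. The inverse in this formula has norm and Lipschitz constant, as a function of $Y^\top Y$, polynomial in $1/\vartheta$.

Put $\varrho=(\sqrt K-1)/(\sqrt K+1)$ and iterate from $s_{-1}=s_0=0$:
\[
s_{t+1}=s_t-\tfrac12(1+\varrho)^2Q^{-1}(As_t+g)+\varrho^2(s_t-s_{t-1})+\xi_t ,
\]
where $\xi_t$ collects all errors. The matrix $(1+\varrho^2)I-\frac12(1+\varrho)^2Q^{-1}A$ is self-adjoint in the $A$ inner product, with spectrum in $[-2\varrho,2\varrho]$. The recurrence is solved by Chebyshev polynomials of the second kind, which satisfy $|U_j|\le j+1$ on $[-1,1]$. With $s^\star=-A^{-1}g$, this gives
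\[
\|s_t-s^\star\|_A\le(2t+1)\varrho^ta_n^{-1/2}+K\max_{j<t}\|\xi_j\|_A .
\]
By induction, all vectors and coefficients are bounded by a fixed polynomial in $np/\gamma$, and $\|\xi_j\|_A$ is at most $u$ times such a polynomial. For large $C_0$ the second term is at most $\eps/4$. The first is at most $\eps/4$ after $O(\sqrt K\log(2/(a_n\eps)))$ iterations. Finally, $\|e\|\le\sqrt2\|s_t-s^\star\|_A$.
\end{proof}

For $\sigma_j^2=j^{-\alpha}$ with $\alpha>1/2$, and an integer $k\ge1$ with $k^\alpha\le\kappa$, take $\vartheta=k^{-\alpha}$. Then $d(\vartheta)\le2\alpha k/(2\alpha-1)$, so $p=O_\alpha(k)$ probes suffice. The number of products is $O_\alpha\bigl(k+\sqrt{\kappa/k^\alpha}\log(2\kappa/\eps)\bigr)$, and the second term dominates when $k\le\kappa^{1/(\alpha+2)}$.

\end{document}
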